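\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb R}
\newcommand{\BC}{\mathbb C}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lss}{\lesssim_*}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\im}{Im}
\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\upshape}

\begin{document}
\title{Stable Phase Retrieval of Sparse, Multivariate Signals
from Almost Linearly Many Fourier Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Phase Retrieval from Almost Linearly Many Intensities}
\institute{}
\maketitle

\begin{abstract}
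A signal made of $N$ point sources in $\BR^D$ has $(D+2)N$ real parameters,
but its Fourier intensity is an exponential sum with about $N^2$ terms.
Prony-based phase retrieval determines this sum first,
and so needs quadratically many samples.
We show that this cost can be avoided in every dimension $D\ge2$.
The positions may form any configuration that does not lie on a line.
Collisions and clusters are allowed,
and the coefficients are arbitrary up to a small random perturbation.
If separation, distance from a line, perturbation and target accuracy
are inverse polynomial in $N$,
a polynomial-time algorithm recovers the signal, up to the inevitable ambiguities,
from $\OO(DN^{1+\varepsilon})$ adaptively chosen intensities
under inverse-polynomial adversarial noise.
With $\OO(\log^2N)$ correct bits per sample,
$DN\log^{\OO(1)}N$ samples suffice.
No masks or reference signals are used.
The method treats complex zeros of the Fourier transform
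as linear measurements of the signal,
and it samples only where it cannot yet predict these zeros.
\end{abstract}

\section{Introduction}

A diffraction experiment records the modulus of a Fourier transform and loses its phase.
In crystallography and in astronomical speckle imaging \cite{Mil},
the object is often a collection of point sources,
\[
  \mu=\sum_{n=1}^N c_n\,\delta_{T_n},\qquad c_n\in\BC,\quad T_n\in\BR^D,
\]
whose positions are not tied to a grid.
The intensity $\abs{\hat\mu}^2$ contains one exponential for each difference $T_n-T_k$.
Beinert and Rezaei \cite{BR} apply Prony's method to it
along $2D-1$ adaptively chosen lines.
They recover $\mu$ from $\OO(DN^2)$ exact samples,
provided that the differences are distinct in every coordinate
and that the moduli $\abs{c_n}$ are distinct.
They close with two questions.
Do fewer samples suffice, given that $\mu$ has only $(D+2)N$ parameters?
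Is there an algorithm that withstands noise?
We answer both with one adaptive algorithm.

\paragraph{Methodology and Relation to the Literature}

Quadratic sample counts also appear in the univariate results \cite{BP,CEG,OE},
and Chen, Eldar and Goldsmith \cite{CEG} ask the same two questions for efficient algorithms.
The results in \cite{Bae,JOH,NW,Ran} start from the full or the resolved autocorrelation.
Bodmann and Abouserie \cite{BA} need only $\OO(N)$ magnitudes,
but these include interferometric measurements.
Zhang and Zhang \cite{ZZ} prove stability estimates
for full periodic data and a given random support.

We never resolve the autocorrelation.
In two variables, the complex zeros of the intensity form two curves,
one belonging to $\hat\mu$ and one to its conjugate.
That such curves are generically irreducible is the classical reason
for uniqueness in multivariate phase retrieval \cite{BS,HM}.
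The idea of separating them numerically and of using the zeros as linear equations
is due to Lane, Fright and Bates \cite{LFB} and to Izraelevitz and Lim \cite{IL},
who work with the full data of an array.
We turn it into a sampling scheme by means of three observations.
\begin{enumerate}[nosep]
\item Once the positions are known to some resolution,
$\hat\mu$ lies, up to the corresponding frequency,
in a known space of dimension about $N$.
Only about $N$ zeros can then carry new information.
\item Because the zero curve is connected,
one can certify \emph{without sampling}
that the equations collected so far predict all zeros in a given region.
\item Where the zeros are predicted,
the intensity is known up to a slowly varying factor,
which a few samples determine.
This gives cheap access to zeros farther from the real plane,
and these double the resolution.
\end{enumerate}
Several tools are borrowed.
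Our connectedness proof is a local, quantitative form of the Morse-theoretic arguments
of Andreotti and Frankel \cite{AF} and Broughton \cite{Bro}.
Lemma~\ref{lem:sard} is an elementary case of Yomdin's quantitative Sard theory \cite{Yom}.
Lemma~\ref{lem:det} is the determinant argument of online learning and row sampling
\cite{APS,CMP}.
Coarse-to-fine localization is common in sparse Fourier transforms \cite{HIKP},
and the perturbation model is that of smoothed analysis \cite{ST}.

\paragraph{Contribution}

The main result is Theorem~\ref{thm:main}.
To our knowledge, it is the first guarantee for recovering arbitrarily placed sources
in polynomial time from subquadratically many unmasked Fourier intensities,
and it holds under adversarial noise.
The sample count is optimal up to logarithmic factors in one regime
and up to $N^\varepsilon$ in the other.
In the first regime it depends only logarithmically on the separation of the sources.
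The positions need not be random, evenly spread or collision-free.
The result is theoretical:
the exponents in the running time and in the noise level are large,
and we report no simulations.

\paragraph{Outline}

Section~\ref{sec:prel} collects three elementary tools,
and \S\,\ref{sec:problem} states the problem and the main theorem.
The planar case, which is the core of the proof, is treated in \S\,\ref{sec:plane}.
In \S\,\ref{sec:space} we reduce the general case to it.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We write $\ip\cdot\cdot$ for the \emph{bilinear} dot product,
$\norm\cdot$ for the Euclidean norm,
$e_i$ for the unit vectors,
and $\smin$ for the smallest singular value.
Running times count arithmetic operations, comparisons
and evaluations of elementary functions on real numbers.

\subsection{A Quantitative Sard Lemma}

\begin{lemma}\label{lem:sard}
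Let $m\le4$, $K\ge2$, and let $\mathcal X\subset[-K,K]^m$ be compact.
Let $G(x,c)=A(x)c+b(x)$, where $A(x)\in\BR^{m\times m}$ and $b(x)\in\BR^m$
have $C^2$-norm at most $K$ on the $1/K$-neighbourhood of $\mathcal X$,
and $\norm{A(x)^{-1}}\le K$ on $\mathcal X$.
If $c\in\BR^m$ has a density bounded by $K$, then
\[
  \mathbb P\bigl(\exists x\in\mathcal X:\
  \norm{G(x,c)}+\smin(\mathrm D_xG(x,c))\le\varepsilon\bigr)
  \le K^{\OO(1)}\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is below a large negative power of $K$.
Near $\mathcal X$, the map $\phi=-A^{-1}b$ has $C^2$-norm $K^{\OO(1)}$,
and $G=A(c-\phi)$.
The event therefore implies that
$\norm{c-\phi(x)}$ and $\smin(\mathrm D\phi(x))$
are at most $K^{\OO(1)}\varepsilon$ for some $x\in\mathcal X$.
Cover $\mathcal X$ by $K^{\OO(1)}\varepsilon^{-m/2}$ cubes of side $\sqrt\varepsilon$.
If a cube contains such a point $x$, Taylor expansion at $x$ shows that
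all $c$ arising from this cube lie in a box
with one side $K^{\OO(1)}\varepsilon$ and $m-1$ sides $K^{\OO(1)}\sqrt\varepsilon$.
Now add the volumes. \qed
\end{proof}

If $G$ depends on fewer than $m$ variables, we add dummy variables.
Then $\smin=0$, and the lemma bounds $\norm G$ itself from below.

\subsection{Shrinking Ellipsoids and Zooming}

For a positive definite Hermitian form $Q$ on $\BC^d$ and a linear functional $\phi$,
put $\norm\phi_Q=\max\{\abs{\phi(u)}:Q(u)\le1\}$.
To \emph{insert} $\phi$ means to do nothing if $\norm\phi_Q\le1$,
and otherwise to replace $Q$ by $Q+\abs\phi^2$.
The second case is called an \emph{update}.
In both cases $\norm\phi_Q\le1$ afterwards.

\begin{lemma}\label{lem:det}
Start with the standard form $Q_0$,
and insert functionals with $\norm\phi_{Q_0}\le\e^{t}$, where $t\ge1$.
Then there are $\OO(dt)$ updates.
\end{lemma}

\begin{proof}
An update multiplies $\det Q$ by $1+\norm\phi_Q^2>2$.
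After $k$ updates we have
$2^{k/d}\le\operatorname{tr}Q/d\le1+\e^{2t}k/d$, so $k/d=\OO(t)$. \qed
\end{proof}

We locate zeros by the following \emph{zoom}.
Suppose that we know a point within distance $r$ of an unknown $\alpha\in\BC$,
and that we can evaluate a function $\phi$ with
\begin{equation}\label{eq:zoom}
  \abs{z-\alpha}/M-\varepsilon\le\phi(z)\le M\abs{z-\alpha}+\varepsilon
  \qquad\text{for }\abs{z-\alpha}\le2r,
\end{equation}
where $M\ge1$.
Minimize $\phi$ over an $r/(8M^2)$-net of the disc of radius $r$ about the known point.
The minimizer is within $r/8+2M\varepsilon$ of $\alpha$,
which is at most $r/2$ if $r\ge6M\varepsilon$.
Halving $r$ repeatedly, we reach a point $z$ with
$\abs{z-\alpha}\le6M\varepsilon$ and $\phi(z)\le7M^2\varepsilon$.
Whether or not \eqref{eq:zoom} holds, the zoom ends within $2r$ of its start.

\section{The Phase Retrieval Problem}\label{sec:problem}

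A \emph{sample} at $\omega\in\BR^D$ is the number
\[
  \abs{\hat\mu(\omega)}^2=\Bigl|\sum_{n=1}^Nc_n\,\e^{-\I\ip\omega{T_n}}\Bigr|^2
\]
plus an error.
Each frequency may be chosen after seeing the earlier samples.
If the sources have a known profile $\nu$, as in \cite{BR},
one divides by $\abs{\hat\nu}^2$, and the error refers to the quotient.
The intensity is unchanged by a common phase factor of the $c_n$,
by a common shift of the $T_n$,
and by the conjugated reflection $(c_n,T_n)\mapsto(\bar c_n,-T_n)$.
Together with renumbering, these are the \emph{inevitable ambiguities}.

A single parameter $P$ measures all degeneracies of the signal. We assume:
\begin{enumerate}[({A}1),nosep,leftmargin=*]
\item $1/P\le\norm{T_n-T_k}\le1$ for $n\ne k$,
and the convex hull of the $T_n$ contains a two-dimensional disc of radius $1/P$.
\item The $c_n$ are independent, satisfy $\abs{c_n}\le1$,
and have densities on $\BC$ bounded by $P$.
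\end{enumerate}
For example, (A2) holds if arbitrary numbers of modulus at most $1/2$
are perturbed uniformly in discs of radius $P^{-1/2}$.

\begin{theorem}[Phase Retrieval on the Real Space]\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property.
Let $D\ge2$, $P\ge\max\{C,D,N\}$, and let $\ell$ be an integer with $1\le\ell\le\log P$.
Assume \textup{(A1)} and \textup{(A2)}.
With probability at least $1-1/P$ over the coefficients and the algorithm,
the following holds for all sample errors of modulus at most $P^{-C\ell}$.
Given $D,N,P,\ell$, the algorithm takes at most
\[
  C\,DN\,P^{2/\ell}\,\ell^9\log^{12}P
\]
adaptive samples and $P^C$ operations.
It returns $(c_n',T_n')_{n=1}^N$ such that, up to inevitable ambiguities,
$\abs{c_n'-c_n}\le1/P$ and $\norm{T_n'-T_n}\le1/P$ for all $n$.
\end{theorem}

Choosing $\ell$ as a large constant, or as $\lfloor\log P\rfloor$, gives the two regimes.

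\begin{corollary}
Let $P=N^{\OO(1)}$ and fix $\varepsilon>0$.
The signal is recovered in polynomial time
from $\OO(DN^{1+\varepsilon})$ samples with errors $N^{-\OO(1/\varepsilon)}$,
and from $\OO(DN\log^{21}N)$ samples with errors $N^{-\OO(\log N)}$.
\end{corollary}

\begin{remark}
Assumptions of both kinds are needed.
Equispaced positions on a line have non-trivial ambiguities for almost all coefficients.
In any dimension, $\mu_1*\mu_2$ and $\mu_1*\overline{\mu_2(-\,\cdot)}$
have the same intensity, so some coefficients must be excluded.
As for the sample count, rounding to multiples of $P^{-C\ell}$ is an admissible error.
It leaves $\OO(\ell\log P)$ bits per sample,
whereas the positions carry of the order of $DN\log P$ bits.
Hence of the order of $DN/\ell$ samples are necessary.
\end{remark}

\section{Sparse Phase Retrieval on the Plane}\label{sec:plane}

In this section the coefficients satisfy (A2), and the positions $\tau_n\in\BR^2$ satisfy
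\begin{equation}\label{eq:fat}
  P^{-10}\le\norm{\tau_n-\tau_k}\le1\ \ (n\ne k),\qquad
  \operatorname{conv}\{\tau_n\}\text{ contains a disc of radius }\tfrac1{20}.
\end{equation}
We shift them so that their axis-parallel bounding box is centred at the origin.
For $\zeta\in\BC^2$, always with $y=\im\zeta$, define
\begin{gather*}
  f(\zeta)=\sum_nc_n\e^{-\I\ip\zeta{\tau_n}},\qquad
  f^*(\zeta)=\overline{f(\bar\zeta)},\qquad F=ff^*,\qquad Z=\{f=0\},\\
  h(y)=\max_n\ip y{\tau_n},\qquad H(y)=h(y)+h(-y).
\end{gather*}
On $\BR^2$, the function $F$ is the intensity.
A \emph{zero} is a point of $Z$.
We use the normalized quantities
\[
  a=\e^{-h(y)}\abs f,\quad g=\e^{-h(y)}\nabla f,\quad
  a^*=\e^{-h(-y)}\abs{f^*},\quad g^*=\e^{-h(-y)}\nabla f^*.
\]
They are bounded by $N$ and are $\OO(N)$-Lipschitz on $\BC^2$.

Put $L=\log P$. We choose absolute constants $C_1,\dots,C_6$,
each large in terms of its predecessors,
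and assume that $P$ is large in terms of all of them. Set
\begin{gather*}
  \rho=P^{-C_1},\qquad Y_0=\lceil C_2L\rceil,\qquad\lambda=12C_3L,\\
  s=P^{-C_4},\qquad\Theta=P^{C_5},\qquad\Lambda=\lceil C_6\ell L\rceil.
\end{gather*}
We write $u\lesssim v$ if $u\le P^{c}v$ with $c$ depending only on $C_1$,
and $u\lss v$ if $c$ depends only on $C_1,C_2,C_3$.
Thus these symbols hide \emph{polynomial} factors, which never depend on $\ell$.
By the choice of $C_4$ and $C_5$,
each hidden factor below is at most $s^{-1/100}$ and at most $\Theta$.

\begin{theorem}[Phase Retrieval on the Plane]\label{thm:plane}
With probability at least $1-P^{-50}$,
the following holds for all sample errors of modulus at most $\e^{-\Lambda}$.
From $\OO(NP^{2/\ell}\ell^9L^{12})$ adaptive samples of $F$,
a deterministic algorithm computes $(c_n)$ in $P^{\OO(1)}$ operations,
up to order, a common phase factor and conjugation,
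with error at most $P^{-30}$ in each entry.
\end{theorem}

\subsection{Scales and Regularity}

The algorithm runs in $\OO(L)$ \emph{stages} with radii
$R=2^i\lceil\lambda\rceil$, $i=0,1,\dots$,
and it ends with the first $R\ge P^{11}$.
Let $q=\lceil P^{1/\ell}\rceil\ge3$.
A stage has \emph{levels} $j=0,\dots,J$ with heights $Y_j=\min\{R,q^jY_0\}$,
where $J\le11\ell$ is the first index with $Y_J=R$.
Put
\[
  \beta=201,\qquad X_J=0,\qquad X_{j-1}=X_j+4\beta^5\Lambda Y_j,\qquad X=20\beta^5\Lambda R.
\]
A \emph{patch} of level $j$ is given by a centre $x\in Y_j\BZ^2$
with $\norm x_\infty\le X_j$.
Level $J$ has a single patch, the \emph{top patch}.
To a patch we attach the balls $B_k=B(x,\beta^kY_j)\subset\BC^2$, $k\le5$,
and we write $2B_k$, $3B_k$ for their concentric enlargements.
Every $B_5$ lies in $B(0,X-1)$, and $X\le P^{12}/2$.

The \emph{slices} of the patch are the complex lines
\[
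  z\mapsto x+Y_j(z,\xi)\qquad\text{and}\qquad z\mapsto x+Y_j(\xi,z),
\]
where $\xi\in[-1,1]$ is a multiple of $1/Y_j$ or one of the $\Lambda$ Chebyshev nodes.
The zeros on a slice with $\abs z<4$ are called \emph{marked}.
Whatever the constants are, all stages together have at most $P^{40}$ slices for large $P$.
Finally, the \emph{image} of a function $u$ at stage $R$ is
\[
  I_u(\tau)=\sum_{x\in\BZ^2,\ \norm x_\infty\le R}
  u(x)\,P^{-C_3\norm x^2/R^2}\,\e^{\I\ip x\tau}.
\]

\begin{lemma}[Regularity]\label{lem:reg}
If $C_1$ is large enough, the following holds with probability at least $1-P^{-50}$.
\begin{enumerate}[\upshape({R}1),nosep,leftmargin=*]
\item $a+\norm g\ge\rho$ on $B(0,P^{12})$.
\item $a+a^*+\smin(g,g^*)\ge\rho$ on $B(0,P^{12})$,
where $(g,g^*)$ is the matrix with rows $g$ and $g^*$.
\item On every slice with direction $e_i$,
we have $a+\abs{g_i}\ge\rho$ and $a+a^*\ge\rho$ for $\abs z\le5$,
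and $a\ge\rho$ for $\abs z=4$ and for $z\in[-5,5]$.
\item $\abs{I_f(\tau_n)}\ge\rho$ for all $n$ and all stages.
\end{enumerate}
Statement \textup{(R1)} does not need the disc in \eqref{eq:fat}.
\end{lemma}

\begin{proof}
Let $E_n(\zeta)=\e^{-\I\ip\zeta{\tau_n}}$,
and let $\mathcal X_n$ be the part of $B(0,P^{12})$ where $\ip y{\tau_n}=h(y)$.
Within distance one of $\mathcal X_n$,
all quotients $E_k/E_n$ and their derivatives of fixed order are $\OO(1)$.
We apply Lemma~\ref{lem:sard} polynomially often, with $K=P^{\OO(1)}$,
each time conditioning on all but one or two coefficients.

First take $G=f/E_n=c_n+\cdots$ with the parameter $c_n$.
Restrict it to the part of $\mathcal X_n$ in a slice,
in a circle $\abs z=4$, in a real segment, or in $\BR^2$.
With some $\rho_0=P^{-\OO(1)}$ in place of $\rho$,
this gives all bounds in (R3) except that on $a+a^*$.
It also gives (R2) on $\BR^2$.
Indeed, $g^*=\bar g$ there,
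so $\smin(g,g^*)$ is $\sqrt2$ times the smallest singular value of the real Jacobian of $f$.
By Lipschitz continuity, (R2) and the bound on $a+a^*$ follow for $\norm y\le\rho_0/P^2$.

For larger $\norm y$, choose $n,k$ with
$\zeta\in\mathcal X_n$ and $\bar\zeta\in\mathcal X_k$.
Then $r=E_k/E_n$ satisfies $\abs r=\e^{-H(y)}\le\e^{-\norm y/10}$, so $k\ne n$.
Take
\[
  G=(f/E_n,\ f^*E_k)=(c_n+rc_k+\cdots,\ \bar c_k+r\bar c_n+\cdots).
\]
Its real-linear part in $(c_n,c_k)$ has an inverse of norm at most
$1/(1-\abs r)\le P^{\OO(1)}$.
Up to unimodular factors and errors $\OO(a+a^*)$, the rows of its Jacobian are $g$ and $g^*$.
Lemma~\ref{lem:sard} on $\BC^2$ gives (R2),
and on the slices it gives the bound on $a+a^*$.

For (R1), we may assume that all $\abs{c_n}\ge P^{-30}$,
which fails with probability at most $\pi P^{-58}$.
If $\zeta\in\mathcal X_n$ and $a(\zeta)\le P^{-30}/2$,
then $r=E_k/E_n$ has $\abs r\ge P^{-32}$ for some $k\ne n$.
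On the part of $\mathcal X_n$ where this bound holds, take
$G=(f/E_n,\ \partial_v(f/E_n))$, with $v$ the unit vector along $\tau_k-\tau_n$.
Its linear part in $(c_n,c_k)$ is triangular,
with diagonal entries $1$ and $-\I\norm{\tau_k-\tau_n}r$.
Both $G$ and the first row of its Jacobian are $\OO(a+\norm g)$,
so Lemma~\ref{lem:sard} gives (R1).

Finally, $I_f(\tau_n)$ is linear in the coefficients,
and the factor of $c_n$ is at least one.
Each inequality in (R4) thus fails with probability at most $\pi P\rho^2$. \qed
\end{proof}

From now on we assume (R1)--(R4), and everything is deterministic.
These conditions also hold for the conjugated reflection,
which exchanges $f$ and $f^*$.

\subsection{Geometry of the Zero Set}

\begin{lemma}[Local Geometry]\label{lem:loc}
There is $\gamma_0\gtrsim1$ such that the following holds in $B(0,P^{12}/2)$.
\begin{enumerate}[\upshape(a),nosep,leftmargin=*]
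\item If $a(\zeta)\le\gamma_0$, there is a zero at distance $\lesssim a(\zeta)$ from $\zeta$.
In a ball of radius $\gtrsim1$ about a zero,
$Z$ is a holomorphic graph over its tangent line, with slope at most one.
\item If $a(\zeta)\le\gamma_0$ at a point of a slice with $\abs z\le4$,
the slice contains a zero at distance $\lesssim a(\zeta)$.
The zeros on a slice with $\abs z\le5$ are simple and have distance $\gtrsim1$
from each other, from the real axis, and from the circle $\abs z=4$.
Within distance $\gamma_0$ of such a zero $\alpha$,
we have $\norm{\zeta-\alpha}\lesssim a(\zeta)$ on the slice.
\item Let $0<\gamma\le\gamma_0$.
Every zero has distance $\lesssim\gamma$ from a zero with $a^*\ge\gamma$.
A path in $Z$ whose ends satisfy $a^*\ge\gamma$ can be replaced,
within its $1$-neighbourhood, by a path in $Z$ with the same ends on which $a^*\ge\gamma/10$.
\item $\e^{H(y)}\lesssim\abs F+\norm{\nabla F}+\norm{\nabla^2F}\lesssim\e^{H(y)}$.
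This uses only \textup{(R1)}.
\end{enumerate}
\end{lemma}

\begin{proof}
The normalized second derivatives of $f$ and $f^*$ are $\OO(N)$.
Hence (a) and (b) follow from (R1) and (R3)
by Rouch\'e's theorem and the implicit function theorem.

For (c), let $p$ be a zero with $a^*(p)\le\gamma$.
By (R2), the pair $(f\e^{-h(\im p)},\,v)$ with $v=f^*\e^{-h(-\im p)}$
is a holomorphic chart near $p$.
It covers a bidisc of radius $\gtrsim1$ about $0$,
and its inverse has Lipschitz constant $\lesssim1$.
In this chart $Z$ is the $v$-disc, and $\abs v/2\le a^*\le2\abs v$.
The points with $\abs v=2\gamma$ prove the first claim.
For the second, cover the part of the path where $a^*\le\gamma/10$
by the interiors of finitely many discs $\{\abs v\le\gamma/4\}$.
They do not contain the ends, and $a^*\ge\gamma/8$ on their boundaries.
For one disc after the other,
replace the piece between first entry and last exit by a boundary arc.

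In (d), the upper bound is clear.
If $a,a^*\le\rho^2/P^2$, then $\norm g,\norm{g^*}\ge\rho/2$,
and $\e^{-H}\nabla^2F$ equals $g\otimes g^*+g^*\otimes g$ up to $\OO(\rho^2/P)$.
Otherwise, say, $a>\rho^2/P^2$.
Then $f^*=F/f$ gives
$\rho\le a^*+\norm{g^*}\lesssim\e^{-H}(\abs F+\norm{\nabla F})$. \qed
\end{proof}

The next lemma is the one that fails for univariate signals.

\begin{lemma}[Connectedness]\label{lem:conn}
Let $x\in\BR^2$, $Y\ge Y_0$, and $B(x,200Y)\subset B(0,P^{12}/2)$.
Any two zeros in $B(x,Y)$ are joined by a path in $Z\cap B(x,200Y)$.
Moreover, $B(x,Y_0+1)$ contains a zero.
\end{lemma}

\begin{proof}
A real shift of $\zeta$ only rotates the coefficients, so let $x=0$.
If $\tau_0$ is the centre of the disc in \eqref{eq:fat}, then
$\norm y/20\le h(y)-\ip y{\tau_0}\le\norm y$. Put
\[
  \Phi(\zeta)=f(\zeta)\exp\Bigl(\I\ip\zeta{\tau_0}+\frac{\ip\zeta\zeta}{8000Y}+\ip b\zeta\Bigr),
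  \qquad\norm b\le\frac1{1000Y}.
\]
By Sard's theorem, applied to the logarithmic gradient,
we can choose $b\in\BC^2$ so that all critical points of $\Phi$ outside $Z$ are non-degenerate.
On $B(0,200Y)$ we have $\norm y/20\ge\norm y^2/(4000Y)$.
Therefore $\abs\Phi=a\e^\psi$ with
\[
  \frac{\norm\zeta^2}{8000Y}-1\le\psi\le\norm\zeta+\frac{\norm\zeta^2}{8000Y}+1 .
\]
For large $C_2$, this gives $\abs\Phi\le\e^{2Y}$ on $B(0,Y+1)$.
On the shell $150Y\le\norm\zeta\le200Y$ it gives $\psi\ge2.7Y$.
At a point of the shell with $\abs\Phi\le\e^{2Y}$, we thus have $a\le\e^{-0.7Y}$,
and (R1) yields
\[
  \norm{\nabla\Phi}\ge\e^\psi(\norm g-2a)\ge\e^{2.7Y}\rho/2\ge\e^{2Y}.
\]

Consider the descending gradient flow of $\abs\Phi^2$ on $\BR^4$.
Along it, $\abs\Phi$ decreases at the rate $\norm{\nabla\Phi}$ per unit length.
A trajectory starting in $B(0,Y+1)$ therefore travels a length of at most one in the shell,
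and it stays in $B(0,150Y+1)$.
By (R1), $\nabla\Phi\ne0$ on $Z$, so $\Phi$ has finitely many critical points in this ball.
The trajectory converges to one of them or to a point of $Z$.
Close to $Z$, its remaining length is at most a fixed multiple of $\abs\Phi$.
Hence the starting points that flow to $Z$ form an open set containing the zeros,
and on this set the limit depends continuously on the start.

At each critical point, the pluriharmonic function $\log\abs\Phi$
has a Hessian of signature $(2,2)$.
The stable manifolds thus have real dimension two.
Since $1+2<4$, almost every small translate of the segment between two given zeros misses them.
Join the translate to the two zeros by short segments and apply the limit map.
This gives the required path.

If $B(0,Y_0+1)$ contained no zero,
Lemma~\ref{lem:loc}(a) would give $a\gtrsim1$ on $B(0,Y_0)$.
The mean of the harmonic function $\log\abs{f(ze_1)}$ over $\abs z=Y_0$
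would then be at least $Y_0H(e_1)/\pi-cL$, with $c$ depending only on $C_1$.
As $H(e_1)\ge1/10$, this contradicts $\abs{f(0)}\le N$ for large $C_2$. \qed
\end{proof}

\subsection{From Real Intensities to Complex Intensities}

Analytic continuation of $F$ is well conditioned
if the error is measured relative to $\e^{H(y)}$.
Thresholding achieves this without knowledge of $H$.

\begin{lemma}[Continuation]\label{lem:cont}
Let $x\in\BZ^2$, $Y\ge2$, $\Lambda Y\le P^{12}$ and $\varepsilon\ge\e^{-\Lambda}$.
Suppose that $F$ is known up to $\varepsilon$
at the integer points of $x+[-3\Lambda Y,3\Lambda Y]^2$.
In $P^{\OO(1)}$ operations one obtains an entire function $\tilde F$ such that
$\tilde F-F$ and its derivatives up to order two are $\lesssim\varepsilon\e^{H(y)}$ on $B(x,Y)$.
Of the positions, this needs only $\norm{\tau_n-\tau_k}\le1$.
\end{lemma}

\begin{proof}
Let $x=0$ and $w(\zeta)=\exp(-\ip\zeta\zeta/(2\Lambda Y^2))$.
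Then $Fw$ is the Fourier transform of
\[
  S(\tau)=\frac{\Lambda Y^2}{2\pi}\sum_{n,k}c_n\bar c_k
  \exp\bigl(-\tfrac12\Lambda Y^2\norm{\tau-\tau_n+\tau_k}^2\bigr).
\]
Poisson summation gives
$(2\pi)^{-2}\sum_{k\in\BZ^2}(Fw)(k)\e^{\I\ip k\tau}=\sum_{k\in\BZ^2}S(\tau+2\pi k)$.
For $\tau\in[-2,2]^2$, the terms on the left outside the given square
and the terms $k\ne0$ on the right contribute $\lesssim\e^{-4\Lambda}$.
So the data give an approximation $\hat S$ of $S$ on $[-2,2]^2$
with error at most $\varepsilon'=P^{30}\varepsilon$.
Put $\tilde S=\hat S$ where $\abs{\hat S}>2\varepsilon'$, and $\tilde S=0$ elsewhere.
With $t=1/(\Lambda Y)$, define
\[
  \tilde F(\zeta)=\frac{t^2}{w(\zeta)}\sum_{\tau\in t\BZ^2}\tilde S(\tau)\,\e^{-\I\ip\zeta\tau}.
\]
Let $\norm\zeta\le2Y$.
With $S$ in place of $\tilde S$, Poisson summation turns this expression into
$w(\zeta)^{-1}\sum_k(Fw)(\zeta+2\pi\Lambda Yk)$,
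which differs from $F(\zeta)$ by $\lesssim\e^{-\Lambda}\e^{H(y)}$.

Call $\tau$ near if it lies within $2/Y$ of some $\tau_n-\tau_k$.
At near points, $\abs{\tilde S-S}\le3\varepsilon'$ and $\ip y\tau\le H(y)+4$.
At all other points, $\abs S\le\varepsilon'$, and so $\tilde S=0$.
Their contribution is a sum of Gaussian tails
$\exp(H(y)+2Y\norm v-\Lambda Y^2\norm v^2/2)$ over $\norm v\ge2/Y$,
which is $\lesssim\e^{-\Lambda}\e^{H(y)}$.
This bounds $\tilde F-F$, and Cauchy's estimates bound the derivatives. \qed
\end{proof}

Given such an $\tilde F$ with error at most $s^{10}\e^{H(y)}$, put
$m=\abs{\tilde F}+\norm{\nabla\tilde F}+\norm{\nabla^2\tilde F}$.
By Lemma~\ref{lem:loc}(d),
\begin{equation}\label{eq:m}
  \e^{H(y)}\lesssim m(\zeta)\lesssim\e^{H(y)}.
\end{equation}
Suppose that $\tilde F$ is available on the ball $B_5$ of a patch.
Call the points of $s^{10}\BZ^4\subset\BC^2$ \emph{grid points}.
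The \emph{graph} of the patch has as vertices the grid points in $2B_4$ with
\[
  \abs{\tilde F}\le s^9m\qquad\text{and}\qquad\norm{\nabla\tilde F}\ge s^4m,
\]
and it joins vertices at distance at most $3s^{10}$.
At a vertex, $aa^*\lesssim s^9$ and $a+a^*\gtrsim s^4$.
So one of $a,a^*$ is $\lesssim s^5$ and the other is $\gtrsim s^4$.
We call the vertex \emph{proper} if $a$ is the small one.

\begin{lemma}[Separation of the Two Curves]\label{lem:graph}
If a component of the graph contains a proper vertex, all its vertices are proper.
The grid points nearest to the zeros in $B_3$ with $a^*\ge s^3$
are proper vertices and lie in one component.
\end{lemma}

\begin{proof}
Along an edge, $a$ changes by $\lesssim s^{10}$, which gives the first claim.
By Lemmas~\ref{lem:conn} and~\ref{lem:loc}(c),
two of the zeros in question are joined by a path in $Z\cap B_4$ with $a^*\ge s^3/10$.
On this path, $F=0$ and $\e^{-H}\norm{\nabla F}=a^*\norm g\gtrsim s^3$.
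Hence every grid point within $s^{10}$ of the path is a proper vertex.
Follow the path in steps of length at most $s^{10}$. \qed
\end{proof}

We use this once, before the first stage, to fix the orientation.
By direct sampling, compute $\tilde F$ for the patch of level $0$ at the origin.
Choose a vertex $\zeta_0\in B(0,3Y_0)$ with $\norm{\nabla\tilde F}\ge s^{1/5}m$.
One exists, because $B(0,2Y_0)$ contains a zero with $a^*\ge s^{1/6}$
by Lemmas~\ref{lem:conn} and~\ref{lem:loc}(c).
Replacing the signal by its conjugated reflection if necessary,
we may assume that this \emph{anchor} $\zeta_0$ is proper.
Then $a(\zeta_0)\lesssim s^5$,
and $\zeta_0$ has distance $\lesssim s^5$ from a zero with $a^*\ge s^{1/4}$.

\subsection{From Zeros to Real Intensities}

We now describe the stage with radius $R$.
Its input is a set $\Sigma$ of at most $N$ points
within Hausdorff distance $2\lambda/R$ of $\{\tau_n\}$.
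For the first stage, $\Sigma=\{0\}$ will do.
Its output will be such a set within distance $\lambda/R$.

Let $V$ be the space with the basis
\[
  \e^{-\I\ip\zeta\theta}(\zeta_1/X)^{k_1}(\zeta_2/X)^{k_2},\qquad
  \theta\in\frac{\BZ^2}{10X},\quad
  \operatorname{dist}(\theta,\Sigma)\le\frac{3\lambda}R,\quad k_1+k_2\le\Lambda,
\]
and let $Q_0$ be the squared Euclidean norm of the coordinates.
Since $X/R=\OO(\Lambda)$, the dimension of $V$ is
\[
  d=\OO(NL^2\Lambda^4),
\]
independently of $R$.
Expand each exponential in $f$ about the nearest $\theta$.
This gives $\tilde f\in V$ with $Q_0(\tilde f)\le4N^2$ and
$\abs{f-\tilde f}\le2N\,10^{-\Lambda}\e^{h(y)}$ on $B(0,X)$.
All points used in the stage have $\norm y=\OO(R)$.
There, the known function $\tilde h(y)=\max_{\theta\in\Sigma}\ip y\theta$
differs from $h(y)$ by $\OO(\lambda)$.

A \emph{constraint} is a pair $(\zeta,\varepsilon)$ with $\varepsilon\ge\e^{-\Lambda}$ and
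$\abs{\tilde f(\zeta)}\le\varepsilon\e^{\tilde h(y)}$.
We insert it into the current form $Q$ as the functional
$u\mapsto u(\zeta)\e^{-\tilde h(y)}/\varepsilon$.
The stage starts with $Q=Q_0$ and the constraint $(\zeta_0,s^4)$.
By Lemma~\ref{lem:det}, it has $\OO(d\Lambda)$ updates.
Each raises $Q(\tilde f)$ by at most one, so $Q(\tilde f)\le P^3$ at all times.

The algorithm's substitute for the unknown function $a$ is
\[
  \kappa(\zeta)=\e^{-\tilde h(y)}\max\{\abs{u(\zeta)}:Q(u)\le1\}
  =\e^{-\tilde h(y)}\norm{U(\zeta)},
\]
where the entries of $U$ form a $Q$-orthonormal basis of $V$.
Updates only decrease $\kappa$,
and after inserting $(\zeta,\varepsilon)$ we have $\kappa(\zeta)\le\varepsilon$.
From $Q\ge Q_0$ and $Q(\tilde f)\le P^3$ we get
\begin{equation}\label{eq:kappa}
  \kappa\lss1,\qquad\operatorname{Lip}\kappa\lss1,\qquad a\lss\kappa+\e^{-\Lambda}.
\end{equation}
So $\kappa$ can be small only near $Z$. Our aim is to make it small along $Z$.

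Put $\eta_j=\Theta^{3(j+1)}\e^{-\Lambda}$ for $j\ge-1$.
Since $J\le11\ell$, we can choose $C_6$ so that $\eta_J\le s^{11}$.
A patch of level $j$ is \emph{settled} if
\[
  \kappa\le\tfrac14s^{3/2}\ \text{ on }Z\cap B_1
  \qquad\text{and}\qquad
  \kappa\le\eta_j\ \text{ at its marked zeros}.
\]
A settled patch stays settled for the rest of the stage.

\begin{lemma}[Interpolation]\label{lem:interp}
If a patch of level $j$ with centre $x$ is settled,
then $\Lambda^2$ samples determine $F$ at all integer points of $x+[-Y_j,Y_j]^2$
with error $\lss\eta_j$.
\end{lemma}

\begin{proof}
On a slice, write
\begin{equation}\label{eq:split}
  U/f=W_0+W_1\qquad(\abs z<4),
\end{equation}
where $W_0$ is the Cauchy integral of $U/f$ over $\abs z=4$,
and $W_1$ is the sum of the principal parts at the marked zeros.
By (R3) and \eqref{eq:kappa}, $\norm{W_0}\lss1$ for $\abs z\le3$.
By (R3) and Lemma~\ref{lem:loc}(b), there are $\lesssim1$ poles,
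their residues are $\lss\eta_j$, and their distance from the real axis is $\gtrsim1$.
Hence $\norm{W_1}\lss\eta_j$ on $[-1,1]$.

For $z\in[-1,1]$, the quotient $\kappa^2/F=\norm{U/f}^2$
thus differs by $\lss\eta_j$ from $\ip{W_0(z)}{\overline{W_0(\bar z)}}$.
This function is holomorphic and $\lss1$ for $\abs z\le3$,
so on $[-1,1]$ it is within $\lss3^{-\Lambda}$ of a polynomial of degree less than $\Lambda$.
Interpolation at the Chebyshev nodes has Lebesgue constant $\OO(\log\Lambda)$
and therefore reproduces $\kappa^2/F$ with error $\lss\eta_j$.

Sample $F$ on the $\Lambda\times\Lambda$ Chebyshev grid of the square.
Interpolate $\kappa^2/F$ first along the Chebyshev columns and then along the integer rows,
all of which are slices. Then solve for $F$.
By (R3) and \eqref{eq:kappa},
$F$, $\kappa$ and their reciprocals are $\lss1$ at all points involved.
The divisions therefore cost only a factor $\lss1$. \qed
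\end{proof}

To \emph{query} a patch of level $j$ means to compute $\tilde F$ on its ball $B_5$
by Lemma~\ref{lem:cont}.
For $j=0$, we sample the required integer points directly.
For $j\ge1$, they are covered by the squares of $\OO(\Lambda^2q^2)$ patches of level $j-1$,
by the choice of $X_{j-1}$.
Once these are settled, we use Lemma~\ref{lem:interp}.
In either case,
\begin{equation}\label{eq:query}
  \text{a query costs }\OO(\Lambda^4q^2)\text{ samples and has error }
  \lss\eta_{j-1}\e^{H(y)}.
\end{equation}

\subsection{Deciding Where to Sample}

There are far too many patches to query them all.
The following test uses only $\kappa$ and takes no samples.
For a patch of level $j$, fix an $s^{10}$-net of the part $\abs z<4$ of each slice,
with distances measured in $\BC^2$.
A \emph{candidate} is a point of one of these nets with $\kappa\le s$.
The patch \emph{passes} if the following two conditions hold.
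\begin{enumerate}[({T}1),nosep,leftmargin=*]
\item For every grid point $\zeta\in2B_2$ with $\kappa(\zeta)\le s^{3/2}$,
there are grid points $\zeta',\zeta''$ with $\kappa\le s^2$ such that
$\norm{\zeta'-\zeta}\le s$ and $4s\le\norm{\zeta''-\zeta}\le6s$.
\item From every candidate, the zoom along its slice with
$\phi=\kappa$, $r=\sqrt s$ and $\varepsilon=2\Theta\eta_{j-1}$
ends at a point with $\kappa\le\Theta^2\eta_{j-1}$.
\end{enumerate}
In (T2), we fix $M\lss1$ so large that \eqref{eq:zoom} holds
near every marked zero $\alpha$ with $\kappa(\alpha)\le\varepsilon$.
This is possible by \eqref{eq:kappa} and Lemma~\ref{lem:loc}(b).

A \emph{foothold} of the patch is a zero in $B_1$
with $a^*\ge s^{1/4}$ and $\kappa\le s^{3/2}/4$.

\begin{lemma}[Certificate]\label{lem:sound}
A patch that has a foothold and passes is settled.
\end{lemma}

\begin{proof}
Let $\alpha\in Z\cap B_2$ satisfy $\kappa(\alpha)\le s^{3/2}/2$,
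and apply (T1) to the nearest grid point.
By \eqref{eq:kappa} and Lemma~\ref{lem:loc}(a),
the points $\zeta',\zeta''$ have distance $\lss s^2$ from zeros $\alpha',\alpha''$.
These zeros lie within $7s$ of $\alpha$, are at least $2s$ apart,
and satisfy $\kappa\lss s^2$.

Parametrize $Z$ near $\alpha$ as a graph over its tangent line.
As a function of the parameter, $\e^{-\tilde h(\im\alpha)}U$ is holomorphic
and has second derivative $\lss1$.
Linear interpolation from $\alpha'$ and $\alpha''$ therefore gives
$\kappa(\alpha)\lss s^2$, so $\kappa(\alpha)\le s^{3/2}/4$.
We have shown that $\kappa$ takes no value in $(s^{3/2}/4,\,s^{3/2}/2]$ on $Z\cap B_2$.
By Lemma~\ref{lem:conn}, every zero in $B_1$ is joined to the foothold within $Z\cap B_2$.
By continuity, $\kappa\le s^{3/2}/4$ on all of $Z\cap B_1$.

In particular, there is a candidate within $s^{10}$ of each marked zero $\alpha$.
Its zoom ends at a point $\zeta$ of the slice with
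$\norm{\zeta-\alpha}\le3\sqrt s$ and $\kappa(\zeta)\le\Theta^2\eta_{j-1}$.
By Lemma~\ref{lem:loc}(b) and \eqref{eq:kappa},
$\norm{\zeta-\alpha}\lss\Theta^2\eta_{j-1}$.
Hence $\kappa(\alpha)\le\Theta^3\eta_{j-1}=\eta_j$. \qed
\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
If a patch has a foothold, one query yields constraints
after whose insertion the patch passes.
\end{lemma}

\begin{proof}
Form the graph of the patch.
Call a vertex a seed if $\kappa\le s$ and $\norm{\nabla\tilde F}\ge\sqrt s\,m$.
A seed has $a\lss s$ and $a+a^*\gtrsim\sqrt s$, so it is proper.
The grid point nearest to the foothold is a seed.
For every vertex $\zeta$ in a component that contains a seed, insert $(\zeta,s^4)$.
These pairs are constraints, since the vertices are proper by Lemma~\ref{lem:graph}.
By the same lemma, we now have $\kappa\le2s^4$ at all zeros in $B_3$ with $a^*\ge s^3$.
Lemma~\ref{lem:loc}(c) and \eqref{eq:kappa} then give
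\begin{equation}\label{eq:coarse}
  \kappa\le s^{5/2}\qquad\text{on }Z\cap3B_2.
\end{equation}
This implies (T1).
Indeed, a grid point with $\kappa\le s^{3/2}$ lies within $s/10$ of a zero,
and there is a second zero at distance $5s$ from that one.
The grid points nearest to these two zeros serve as $\zeta'$ and $\zeta''$.

By \eqref{eq:coarse}, each marked zero has a candidate next to it.
Conversely, by \eqref{eq:kappa} and Lemma~\ref{lem:loc}(b),
each candidate $\zeta$ has distance $\lss s$ from a marked zero $\alpha$ on its slice.
Near $\alpha$ we have $a^*\ge\rho/2$ by (R3).
By \eqref{eq:m} and \eqref{eq:query},
the function $\phi=\abs{\tilde F}/m(\zeta)$ thus satisfies \eqref{eq:zoom} on the slice,
with $r=\sqrt s$, $M\lesssim1$ and $\varepsilon\lss\eta_{j-1}$.
Its zoom ends at a point $\zeta'$ with $\norm{\zeta'-\alpha}\lss\eta_{j-1}$.
So $(\zeta',\Theta\eta_{j-1})$ is a constraint, and we insert it.

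Now $\kappa\le2\Theta\eta_{j-1}$ at all marked zeros.
Each zoom in (T2) therefore satisfies \eqref{eq:zoom}
and ends with $\kappa\le14M^2\Theta\eta_{j-1}\le\Theta^2\eta_{j-1}$. \qed
\end{proof}

\begin{lemma}[Sample Count]\label{lem:count}
All patches of a stage can be settled with $\OO(d\Lambda)$ queries.
\end{lemma}

\begin{proof}
Treat the levels in increasing order,
and the patches of a level in order of increasing $\ell^1$-norm of their centres.
Test each patch, and query and repair it only if it fails.

By induction, each patch has a foothold when its turn comes, and so it becomes settled.
For a patch centred at the origin, the anchor supplies the foothold.
Any other patch has a settled neighbour with centre $x'$ at distance $Y_j$.
The ball $B(x',2Y_0)$ lies in the balls $B_1$ of both patches,
and it contains a zero with $a^*\ge s^{1/4}$
by Lemmas~\ref{lem:conn} and~\ref{lem:loc}(c).

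The outcome of the test depends only on $Q$.
A queried patch failed before its repair and passes after it,
so the repair contained an update.
There are only $\OO(d\Lambda)$ updates. \qed
\end{proof}

\subsection{Doubling the Resolution}

Once the top patch is settled, every $u$ with $Q(u)\le1$
is essentially $f$ times a slowly varying factor.
This factor may still blur the sources as much as $\Sigma$ does.
We remove most of the blur by prescribing the growth of $u$ along the two imaginary axes.

\begin{lemma}[Sharpening]\label{lem:sharp}
Suppose that all patches are settled.
One further query yields a set of at most $N$ points
within Hausdorff distance $\lambda/R$ of $\{\tau_n\}$.
In the last stage, it also yields the coefficients as stated in Theorem~\ref{thm:plane}.
\end{lemma}

\begin{proof}
Query the top patch and put $b_i=R^{-1}\log m(\I Re_i)$.
On a slice with direction $e_i$, we have $2h(y)=H(e_i)\abs{y_i}$,
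because the bounding box is centred.
By \eqref{eq:m}, the known weight $\e^{b_i\abs{y_i}}$ therefore agrees with $\e^{2h(y)}$
up to factors $\lesssim1$ for $\abs z\le4$. Define
\[
  Q'(u)=Q(u)+\sum\ \operatorname*{mean}_{\abs z=4}\ \abs u^2\e^{-b_i\abs{y_i}},
\]
where the sum runs over the integer rows and columns of the top patch.
The means may be replaced by Riemann sums with total error at most $Q_0(u)$.
Then $Q'(\tilde f)\lesssim1$.
It matters below that this hidden exponent does not depend on $C_3$.

Let $Q'(u)\le1$ and $W=u/f$.
Split $W=W_0+W_1$ on each of these rows and columns as in \eqref{eq:split}.
By (R3) and the definition of $Q'$, we now have $\abs{W_0}\lesssim1$ for $\abs z\le3$.
As before, $\abs{W_1}\lss\eta_J\le s^{11}$ on $[-1,1]$.
Since $u=fW$ at the integer points,
\begin{equation}\label{eq:blur}
  I_u(\tau)=\sum_nc_n\,I_W(\tau-\tau_n).
\end{equation}
We claim that
\begin{equation}\label{eq:psf}
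  \abs{I_W(\theta)}\lesssim P^{-3C_3/4}
  \qquad\text{if}\quad\frac{\lambda}{6R}\le\norm\theta_\infty\le\pi .
\end{equation}
By symmetry and periodicity, assume that $\theta_1\in[2C_3L/R,\ 2\pi-2C_3L/R]$.
We sum along each row, where $W_1$ is negligible.
For $\chi(t)=W_0(t/R)\,P^{-C_3t^2/R^2}$, the residue theorem gives
\[
  \sum_{k=-R}^R\chi(k)\,\e^{\I k\theta_1}
  =\oint\chi(t)\,\frac{\e^{\I t\theta_1}}{\e^{2\pi\I t}-1}\,\mathrm dt,
\]
taken over the boundary of the rectangle
$\abs{\operatorname{Re}t}\le R+\frac12$, $\abs{\im t}\le R/2$.
On the vertical sides, the fraction is at most one and $\abs\chi\lesssim P^{-3C_3/4}$.
On the horizontal sides, the fraction is at most $2P^{-C_3}$ and $\abs\chi\lesssim P^{C_3/4}$.
This proves \eqref{eq:psf}.

Call a point $\tau\in P^{-C_3}\BZ^2\cap[-1,1]^2$ bright if
$\max\{\abs{I_u(\tau)}:Q'(u)\le1\}\ge P^{-C_3/2}$.
Let $C_3$ be large.
By \eqref{eq:blur} and \eqref{eq:psf},
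every bright point is within $\lambda/(4R)$ of some $\tau_n$.
By (R4) and $Q'(\tilde f)\lesssim1$, the point nearest to each $\tau_n$ is bright.
A maximal $3\lambda/(4R)$-separated set of bright points
thus has at most $N$ elements and the required Hausdorff distance.

In the last stage, $\lambda/R$ is much smaller than the separation $P^{-10}$,
so this set has exactly one point next to each $\tau_n$.
Let $S_n$ be the square of side $4\lambda/R$ about that point.
Choose $u$ with $Q'(u)\le1$ that maximizes $\abs{u(0)}$.
Since $\abs{f(0)}\ge\rho$, comparison with $\tilde f$ gives $\abs{W(0)}\gtrsim1$.
The mean of $I_W$ over $[-\pi,\pi]^2$ is $W(0)$.
Hence \eqref{eq:blur} and \eqref{eq:psf} yield
\[
  \Bigl|\frac1{(2\pi)^2}\int_{S_n}I_u(\tau)\,\mathrm d\tau-c_nW(0)\Bigr|
  \lesssim P^{-3C_3/4}.
\]
The integrals are explicit finite sums.
Dividing by $\abs{W(0)}=\abs{u(0)}/\sqrt{F(0)}$, with $F(0)$ taken from a sample,
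gives all $c_n$ up to one phase factor.
For large $C_3$, the error is at most $P^{-30}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:plane}]
On the event of Lemma~\ref{lem:reg}, fix the anchor and run the stages,
using Lemmas~\ref{lem:count} and~\ref{lem:sharp}.
By \eqref{eq:query}, the number of samples is
\[
  \OO(L)\cdot\OO(d\Lambda)\cdot\OO(\Lambda^4q^2)
  =\OO(Nq^2L^3\Lambda^9)=\OO(NP^{2/\ell}\ell^9L^{12}).
\]
The numbers of patches, grid points and net points are $P^{\OO(1)}$,
with an exponent independent of $\ell$.
Each zoom has $\OO(\Lambda)$ rounds, and the rest is linear algebra in dimension $d$.
The event does not depend on the sample errors, so these may be adversarial. \qed
\end{proof}

The proof amounts to the following procedure.

\begin{algorithm}[Phase Retrieval on the Plane]\label{alg:plane}
\newline
\emph{Input:} $N$, $P$, $\ell$, adaptive samples of $F$.
\begin{enumerate}[nosep]
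\item Choose the anchor, and set $\Sigma=\{0\}$ and $R=\lceil\lambda\rceil$.
\item Build $V$ from $\Sigma$, set $Q=Q_0$, and insert the anchor.
\item For $j=0,\dots,J$, test the patches of level $j$ from the origin outwards.
Query and repair those that fail.
\item Replace $\Sigma$ by the set from Lemma~\ref{lem:sharp}.
If $R<P^{11}$, double $R$ and return to Step~2.
\end{enumerate}
\emph{Output:} the coefficients from Lemma~\ref{lem:sharp}.
\end{algorithm}

\section{Sparse Phase Retrieval on the Real Space}\label{sec:space}

For $A\in\BR^{2\times D}$ and $p\in\BR^D$,
the function $x\mapsto\abs{\hat\mu(p+A^{\mathsf T}x)}^2$
is the intensity of a planar signal.
Its positions are $AT_n$, and its coefficients are
\[
  c_n(p)=c_n\,\e^{-\I\ip p{T_n}},
\]
which again satisfy (A2).
We first find a map $A$ for which Theorem~\ref{thm:plane} applies.

\begin{lemma}[Choice of the Plane]\label{lem:round}
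Assume \textup{(A1)} and \textup{(A2)},
and let $A_0=P^{-2}G$ for a standard Gaussian matrix $G\in\BR^{2\times D}$.
With probability at least $1-5P^{-2}$,
a procedure using $\OO(L^3\Lambda^2)$ samples finds a matrix $B$
in a fixed set of at most $P^{45}$ matrices
such that the points $BA_0T_n$ satisfy \eqref{eq:fat}.
\end{lemma}

\begin{proof}
We have $\norm G\le P^2$ except with probability $2P^{-3}$.
For a fixed unit vector $v$, we have $\mathbb P(\norm{Gv}\le t)\le t^2/2$,
and a Gaussian $2\times2$ matrix has $\smin\le t$ with probability at most $3t$.
Take $t=P^{-2}$.
Except with probability $4P^{-2}$, the points $A_0T_n$ have diameter at most one
and separation at least $P^{-5}$, and their hull contains a disc of radius $P^{-5}$.
We may also assume that they satisfy (R1).

Start with $B=\mathrm{Id}$.
We maintain that $\det B\ge1$ and that the points $BA_0T_n$ have diameter at most one.
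This forces $\norm B\le P^5/2$ and $\smin(B)\ge2P^{-5}$.
So (R1) persists on $B(0,Y_0)$ up to a factor $P^{\OO(1)}$, and so does \eqref{eq:m}.
Apply Lemma~\ref{lem:cont} with $Y=Y_0$, which takes $\OO(L^2\Lambda^2)$ samples.
For large $C_2$, the number $Y_0^{-1}\log m(\I Y_0v)$
then gives the width $H(v)$ of the current points in any unit direction $v$ up to $0.01$.
Evaluate it in $1000$ equally spaced directions.

If some value is below $0.24$, then $H(v)\le1/4$,
and we replace $B$ by $(\mathrm{Id}+vv^{\mathsf T})B/1.1$.
The new squared diameter is at most $(1+3/16)/1.21<1$,
and $\det B$ grows by a factor greater than $1.6$.
This can happen only $\OO(L)$ times.

Otherwise all widths exceed $0.22$.
By Blaschke's theorem, a planar convex set of minimal width $w$
contains a disc of radius $w/3$, so the hull contains one of radius $0.07$.
Multiply $B$ by $0.9$ and round its entries to multiples of $P^{-6}$.
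The result satisfies \eqref{eq:fat}, and there are at most $P^{45}$ possible results. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Choose $C$ so large that $P^{-C\ell}\le\e^{-\Lambda}$,
and find $A=BA_0$ by Lemma~\ref{lem:round}.
Run Algorithm~\ref{alg:plane} for the $D+1$ offsets $p=0$ and $p=P^{-9}e_i$, $i=1,\dots,D$.
The matrix $B$ depends on the coefficients and on the errors.
We therefore condition on $G$ and take a union bound
over the offsets and over all possible $B$ that satisfy \eqref{eq:fat}.
Theorem~\ref{thm:plane} holds for all of them except with probability $(D+1)P^{-5}$.
We obtain each vector $(c_n(p))_n$
up to order, phase and conjugation, with error at most $P^{-30}$.

As in \cite{BR}, we match the entries of these vectors by their moduli.
By (A2), except with probability $P^{-4}$, all $n\ne k$ satisfy
\[
  \abs{c_n}\ge P^{-4},\qquad
  \bigl|\abs{c_n}-\abs{c_k}\bigr|\ge P^{-8},\qquad
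  \abs{\im(c_n\bar c_k)}\ge P^{-8}\abs{c_k}.
\]
Using the inevitable ambiguities, we may assume that
$\abs{c_1}>\dots>\abs{c_N}$, $T_1=0$, $c_1>0$ and $\im c_2\ge P^{-8}$.
For every offset, we then have $c_1(p)>0$ and $\im c_2(p)\ge P^{-8}/2$.

Sort each computed vector by modulus, rotate it so that its first entry is positive,
and conjugate it if its second entry has negative imaginary part.
This gives $c_n(p)$ with error $\OO(P^{-26})$.
The argument of $c_n(0)/c_n(P^{-9}e_i)$ is $P^{-9}\ip{e_i}{T_n}$,
so we obtain each coordinate of $T_n$ with error $\OO(P^{-13})$.
Both errors are below the stated bounds.
The failure probabilities add up to less than $1/P$,
and the sample count is that of $D+1$ planar runs. \qed
\end{proof}

\begin{algorithm}[Phase Retrieval on the Real Space]
\newline
\emph{Input:} $D$, $N$, $P$, $\ell$, adaptive samples of $\abs{\hat\mu}^2$.
\begin{enumerate}[nosep]
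\item Draw $G$ and compute $A=BA_0$ as in Lemma~\ref{lem:round}.
\item For $p\in\{0,P^{-9}e_1,\dots,P^{-9}e_D\}$,
apply Algorithm~\ref{alg:plane} to $\abs{\hat\mu(p+A^{\mathsf T}\cdot)}^2$.
\item Sort and normalize the resulting vectors,
and read off the positions from the quotients of their entries.
\end{enumerate}
\emph{Output:} the coefficients and the positions.
\end{algorithm}

\section{Conclusion}\label{sec:concl}

In two or more dimensions,
the quadratic length of the autocorrelation does not force a quadratic number of samples.
For every non-collinear configuration and all but a small fraction of the coefficients,
almost linearly many adaptive intensities determine the signal,
stably and in polynomial time.

Several questions remain open.
Each level of our scheme loses a polynomial factor in accuracy.
We therefore do not know whether $DN\log^{\OO(1)}N$ samples
and inverse-polynomial noise can be had together.
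Our samples lie on small grids in planes rather than on lines through the origin,
and adaptivity is essential to the way we count them.
The perturbation in (A2) is complex,
so signals known to be real or positive are not covered.
Finally, the grid searches that keep the proofs elementary
would have to be replaced by numerical curve tracking before the method could be used in practice.

\end{document}
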